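# Swendsen-Wang Cuts by Detaching the Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

The Swendsen-Wang Cuts algorithm of Barbu and Zhu samples a posterior probability on the partitions of a finite graph by moving one random cluster at a time. Their main theorem states that an acceptance probability involving two graph cuts makes the chain reversible and ergodic. This paper gives a short proof. Once the cut around a cluster is off, the algorithm selects clusters exactly as it would in the partition where that cluster stands alone. A move and its reverse share this partition, and detailed balance follows in two lines. The proof needs no formula for the law of the random edges, no enlarged state space and no separate case for splits and merges. It also dispenses with a compatibility condition imposed in the original proof. Detailed balance holds for arbitrary posteriors, edge probabilities and proposal rules. Ergodicity holds when the posterior and all single-vertex proposals have positive probability, as the original argument also assumes.

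## 1. Introduction

Image segmentation and perceptual grouping ask for a partition of a graph of image elements. Barbu and Zhu [2] extended the Swendsen-Wang method [12] to a general posterior probability on such partitions. Their algorithm, SWC-1, turns edges on at random, selects a connected component, and proposes to move it to another block. Theorem 1 of [2] gives an acceptance probability under which the chain is ergodic and satisfies detailed balance. Journal treatments appear in [3, 4].

Two kinds of proof are known for results of this type. The first is by *cancellation*. In [2], the forward and backward proposal probabilities are expanded as sums over decompositions into components, and the sums are matched term by term. A merge of two whole blocks can be proposed in two ways, so it needs a second calculation and an extra condition on the proposals, equation (21) of [2]. Fifield et al. [6] use similar bookkeeping of edge sets for a redistricting sampler.

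The second is by *auxiliary variables*, following Edwards and Sokal [5] and Higdon [10]. One writes down the joint law of the partition and the random edges, verifies an update on this larger space, and projects back. See [4], see Xu, Caron and Doucet [15] for a sampler on partitions, and see [1] for the general framework. This is the shortest earlier route that we know.

Both approaches compute the weight of a configuration of edges. The proof given here never does. Its ideas and consequences are:

1. The probability of selecting a cluster equals the probability that its cut is off, times the probability of selecting it after it has been *detached* into a block of its own. The last factor is the same for a move and its reverse, and its value is never needed.

2. The flow between two states is then a visibly symmetric sum over the clusters that could have moved. Regrouping, splitting and merging are covered at once, and condition (21) of [2] is unnecessary.

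3. The same formula gives ergodicity, including aperiodicity, when the posterior and the single-vertex proposals are positive. For a positive posterior, the rejection-free rule in Theorem 2 of [2] also follows at once.

The theorem and its acceptance probability are due to Barbu and Zhu. The observation that only the boundary of a cluster distinguishes a move from its reverse goes back to Wolff [14], and it underlies equations (8)–(15) of [2]. Balancing each type of move separately is a standard device [7, 8, 13]. Our contribution is to recognize the factor that cancels in [2] as the selection probability at a third state of the same chain. This replaces the calculation by a single conditioning.

## 2. Swendsen-Wang: the role of the cut

In the Potts model, a coloring has weight $e^{\beta m}$, where $\beta>0$ and $m$ counts the edges whose ends have the same color. The Swendsen-Wang method turns each such edge on with probability $1-e^{-\beta}$ and recolors the resulting clusters.

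Suppose that a cluster has $k$ edges to other vertices of its old color and $k'$ edges to vertices of its new color. Recoloring it multiplies the weight by $e^{\beta(k'-k)}$. The probability that its cut is off changes from $e^{-\beta k}$ to $e^{-\beta k'}$. The two changes cancel, so no rejection is needed.

For a general posterior they do not cancel, and their product enters the acceptance probability. What has to be proved is that nothing else about the random edges enters it, even though the choice of cluster may depend on all the components in the graph.

## 3. Formulation of graph partition

### 3.1. Partitions and cuts

Let $G_o=\langle V,E_o\rangle$ be a finite graph. A *state* is a partition $A=\{V_1,\dots,V_n\}$ of $V$ into any number of nonempty blocks, which need not be connected. Let $G(A)$ be the graph on $V$ that keeps the edges of $E_o$ lying inside blocks of $A$. For disjoint $S,T\subseteq V$, the *cut* $\mathcal C(S,T)$ is the set of edges of $E_o$ between $S$ and $T$.

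The target $p(A)=p(A\mid\mathbf I)$ is any probability distribution on the states. As in Theorem 1 of [2], we treat the partition move. Switching and fitting of image models are separate steps.

### 3.2. Detaching and reassigning a set

Let $S$ be a nonempty subset of a block $V_l$ of $A$. The *detached state* $A^S$ is obtained by replacing $V_l$ with the two blocks $S$ and $V_l-S$, the second being discarded if it is empty. Thus $G(A^S)$ is $G(A)$ with the cut $\mathcal C(S,V_l-S)$ deleted.

To *reassign* $S$ is to detach it, and then either join it to one other block or leave it alone. We write $A\sim_S B$ if $B$ can be obtained in this way. Equivalently,

$$A\sim_S B\iff S\text{ lies within a block of }A\text{ and within a block of }B,\text{ and }A^S=B^S.$$

This is an equivalence relation on the states that do not divide $S$. We call these $B$ the *destinations* of $S$ in $A$. They include $A$ itself.

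```
   (1 - 2 - 3) (4)        (1) (2 - 3) (4)        (1) (2 - 3 - 4)
          A                  A^S = B^S                  B
```

*Figure 1. Reassigning $S=\{2,3\}$ on the path 1–2–3–4. Deleting the cut in either state leaves the graph in the middle.*

## 4. Selecting a set with edge probabilities

Each edge $e\in E_o$ carries a fixed probability $q_e\in[0,1]$, which in applications is computed from the image. At state $A$, a set is selected as follows. Turn each edge $e$ of $G(A)$ on with probability $q_e$, independently. Let $CP$ be the partition of $V$ into the connected components formed by the edges that are on. Then choose $S\in CP$ according to a distribution $q(S\mid CP)$. This may be any rule that depends only on $CP$, such as the uniform one.

Write $r(S\mid A)$ for the overall probability that $S$ is selected. For $S$ inside the block $V_l$ of $A$, put

$$w(S,A)=\prod_{e\in\mathcal C(S,\,V_l-S)}(1-q_e),\tag{1}$$

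where an empty product is 1. This is the probability that the cut between $S$ and the rest of its block is off.

## 5. Stochastic graph partition by cluster moves

Let $q(\,\cdot\mid S,A)$ be any distribution on the destinations of $S$ in $A$. One step of the algorithm is:

> **SWC-1** [2], from state $A$
>
> 1. Select a set $S$ as in Section 4.
> 2. Propose a destination $B$ with probability $q(B\mid S,A)$.
> 3. Move to $B$ with probability $\alpha_S(A\to B)$, and otherwise stay at $A$.

Let $K(A,B)$ be the resulting transition probability.

In [2], the set $S$ is called $V_0$ and a destination is named by the label $l'$ of the receiving block. Each $B\ne A$ arises from exactly one label. Hence $q(B\mid S,A)$ and $q(A\mid S,B)$ are the quantities $q(l'\mid V_0,A,G_o)$ and $q(l\mid V_0,B,G_o)$ of that paper, and (2) below is its equation (7).

**Theorem 1** (Barbu and Zhu). *Let SWC-1 use the acceptance probability*

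$$\alpha_S(A\to B)=\min\left(1,\ \frac{w(S,B)\,q(A\mid S,B)\,p(B)}{w(S,A)\,q(B\mid S,A)\,p(A)}\right),\tag{2}$$

*taken to be 1 when the denominator is zero.*

*(i) Detailed balance holds: $p(A)K(A,B)=p(B)K(B,A)$ for all states $A,B$.*

*(ii) Suppose that $p$ is positive, and that in every state each single vertex has positive probability of being selected and proposed for each of its destinations. Then the chain is ergodic, that is, irreducible and aperiodic.*

The assumption on single vertices is the one used in the ergodicity argument of [2]. It holds whenever every $q_e<1$ and the rules $q(S\mid CP)$ and $q(B\mid S,A)$ are positive, because all edges can then be off together. A finite irreducible aperiodic chain converges from every start to its unique stationary distribution [11]. So under (ii) the chain converges to $p$.

**Proof.** Let $S$ lie in the block $V_l$ of $A$. It can be selected only if the cut $\mathcal C(S,V_l-S)$ is off, which has probability $w(S,A)$. The remaining edges of $G(A)$ are those of $G(A^S)$, and they are independent of the cut. So, given that the cut is off, the selection runs exactly as it does at $A^S$. Therefore

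$$r(S\mid A)=w(S,A)\,r(S\mid A^S).\tag{3}$$

For $A\neq B$, use (3) and the Metropolis-Hastings identity $x\min(1,y/x)=\min(x,y)$ [9] to get

$$
\begin{aligned}
p(A)K(A,B)&=\sum_{S:\,A\sim_S B}p(A)\,r(S\mid A)\,q(B\mid S,A)\,\alpha_S(A\to B)\\
&=\sum_{S:\,A\sim_S B}r(S\mid A^S)\,\min\Big\{w(S,A)\,q(B\mid S,A)\,p(A),\ \ w(S,B)\,q(A\mid S,B)\,p(B)\Big\}.
\end{aligned}\tag{4}
$$

Since $A^S=B^S$ in every term, the last sum is symmetric in $A$ and $B$. This proves (i).

Under the assumptions of (ii), both factors on the right of (3) are positive when $S$ is a single vertex. By (4), every move of a single vertex then has positive probability. Such moves lead from any state to the partition into singletons and back, so the chain is irreducible. Since $A$ is one of its own destinations, $K(A,A)>0$, so the chain is aperiodic. *End of Proof.*

The second theorem of [2] chooses the proposal so that the two entries of the minimum in (4) agree.

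**Theorem 2** (Barbu and Zhu). *Let $p$ be positive, and let*

$$q(B\mid S,A)=\frac{w(S,B)\,p(B)}{Z},\qquad Z=\sum_{B':\,B'\sim_S A}w(S,B')\,p(B').\tag{5}$$

*Then every proposal is accepted.*

**Proof.** The term $B'=A^S$ shows that $Z>0$. Since $\sim_S$ is an equivalence relation, $Z$ is the same at $A$ and at $B$. The numerator and denominator in (2) both equal $w(S,A)\,p(A)\,w(S,B)\,p(B)/Z$. *End of Proof.*

## 6. Examples and analysis of the proof

Nothing in this section is needed for the proofs above.

**Splits and merges.** If $B$ merges two blocks $V_1,V_2$ of $A$, the sum (4) has two terms, $S=V_1$ and $S=V_2$. The proof in [2] adds the two proposal probabilities before forming their ratio. It therefore requires $q(A\mid S,B)/q(B\mid S,A)$ to be the same for both sets, which is its condition (21). In (4) each term is symmetric by itself.

The condition is a real restriction. The simple rule suggested in [2] gives weight 10 to a block adjacent to $S$, weight 10 to a new block and weight 1 to any other block, normalized over all $n+1$ labels. On the path 1–2–3, take $A=\{\{1\},\{2\},\{3\}\}$ and $B=\{\{1,2\},\{3\}\}$. Let $t,u\in\{1,10\}$ be the weights given to the block containing $S$ in $A$ and in $B$, according to how adjacency is read for that block. The ratios for $S=\{1\}$ and $S=\{2\}$ are

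$$\frac{21+t}{11+u}\qquad\text{and}\qquad\frac{30+t}{20+u}.$$

They agree only if $u=t+10$, which is impossible. So this rule, read literally, violates condition (21). Theorem 1 shows that its chain satisfies detailed balance nonetheless.

**Positivity.** Part (ii) is false without some positivity assumption. If $G_o$ is a single edge with $q_e=1$, the chain never leaves the one-block state. If $p$ is supported on the two states $\{\{1,2\},\{3,4\}\}$ and $\{\{1,3\},\{2,4\}\}$, no single reassignment connects them, and every proposal to leave the support is rejected. Part (i) holds in both examples.

**Comparison with auxiliary variables.** That route can also avoid condition (21). For SWC-1 it starts from the joint law of the state $A$ and the set $U$ of edges that are on,

$$\mu(A,U)=p(A)\,\mathbf 1\big(U\subseteq E(A)\big)\prod_{e\in U}q_e\prod_{e\in E(A)-U}(1-q_e),\tag{6}$$

where $E(A)$ is the edge set of $G(A)$. One then has to

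1. check that $U$ remains admissible, with the same selection probabilities, after a component is reassigned;
2. compare the edges that are off in the two states, to evaluate $\mu(B,U)/\mu(A,U)$;
3. apply the Metropolis-Hastings identity with $U$ and $S$ fixed;
4. sum over $U$ and $S$ to recover reversibility on partitions.

In Section 5, the joint law (6), steps 1 and 2, and the sum over $U$ are all replaced by the conditioning that gives (3). What remains is the Metropolis-Hastings identity and the sum over $S$ that defines the transition probability.
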